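# Extended Eigenstates of Weakly Perturbed XX Chains: Many-Body Coexistence with Localized States at Polynomially Large Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Ghosh and Khaymovich found localized and extended one-particle states at the same energies in the β-ensemble and asked for many-body realizations. The main obstacle is to prove that the eigenstates of an interacting chain are extended. We show that if a nearest-neighbor spin chain differs from the XX chain by terms of small relative size $\varepsilon$, then most eigenstates have almost maximal entanglement density on most blocks of length $\varepsilon^{-c}$, however long the chain is. This covers the β-ensemble with bounded nearest-neighbor interactions and $\beta=N^{-\gamma}$, $0\le\gamma<1$. For every perturbation of the $N$-site XX chain of norm at most $N^{-12}$, all but an exponentially small fraction of eigenstates have cut-averaged entanglement at least $cN/\log^4N$. We then construct a chain with polynomially large couplings in which such states share an energy interval with near-product eigenstates. The coexistence survives every bounded nearest-neighbor perturbation, provided one field avoids a set of exponentially small measure. The entanglement bounds rest on a dimension-free uncertainty relation for fermions.

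---

Mott argued that localized and extended states of equal energy hybridize under a generic perturbation, so that a mobility edge has to separate them [1]. Das, Ghosh and Khaymovich [2] observed that the tridiagonal β-ensemble [3] escapes this conclusion. Locally it resembles an Anderson chain with size-dependent hopping, and its two kinds of states occupy different regions. They closed by asking for many-body realizations. Whether Mott's argument survives interactions also matters for the existence of many-body mobility edges [4, 5].

On the localized side, exact scar states generally lose their protection under perturbations [6]. Robust eigenstate localization has been proved for models without geometric locality, where delocalization of the remaining states was left open [7]. A recent solvable chain has both kinds of states, but needs a hierarchy of ever weaker couplings [8].

On the extended side, the natural measure is entanglement, which does not depend on a choice of local basis. Typical free-fermion eigenstates obey a volume law [9], but ordinary perturbation theory stops at the exponentially small level spacing. For translation-invariant chains, Keating, Linden and Wells [10] bound the mean purity of $\ell$ spins by $2^{-\ell}+2^\ell/N$, which gives entropies of order $\log N$. Ref. [11] bounds from above the entanglement needed for a small energy variance. We know of no earlier superlogarithmic lower bound for typical eigenstates that holds for all perturbations of inverse-polynomial size.

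In this Letter we prove such bounds and obtain coexistence from three ingredients. First, an eigenstate of the interacting chain is almost stationary under the free dynamics for a long time. Second, a state with typical free occupations cannot be nearly a product over blocks at several such times, unless its entropy is almost maximal. Third, a separation in Fock space takes the place of the spatial separation of Ref. [2].

We consider spins $1/2$, with $\nu_j=\sigma_j^+\sigma_j^-$ and

$$H_{\rm XX}=\sum_{j=1}^{N-1}t_j,\qquad t_j=\sigma_j^+\sigma_{j+1}^-+\sigma_j^-\sigma_{j+1}^+ .$$

Entropies are von Neumann entropies, and fractions of eigenstates refer to any orthonormal eigenbasis. The positive constants $c,C$ are absolute unless stated otherwise. Our first result does not involve the length of the chain.

**Theorem 1.** *For every $\eta>0$ there are integers $D,\ell_0$ with the following property. Let $\ell\ge\ell_0$, and let $H=\sum_jh_j$ on a finite chain, with $h_j$ acting on sites $j,j+1$. Let $\Lambda$ be a stretch of $\ell^D$ interior sites. Suppose that, for some $y>0$ and real $B$,*

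$$\|h_j-yt_j-B\nu_j\|\le y\,\ell^{-2D}$$

*on every bond meeting $\Lambda$. Then, for all but a fraction $1/\ell$ of the eigenstates, the mean entropy of the blocks of length $\ell$ that tile $\Lambda$ is at least $(1-\eta)\ell\log2$.*

The interacting β-ensemble is

$$H_\beta=\sum_j\,(y_jt_j+x_j\nu_j+v_j),\qquad x_j\sim\mathcal N(0,1),\quad \sqrt2\,y_j\sim\chi_{j\beta},$$

on $N$ sites, with independent $x_j,y_j$. The $v_j$ are arbitrary nearest-neighbor terms of norm at most one. For $v_j=0$ this is the second quantization of the model in Ref. [2].

**Corollary.** *Let $\beta=N^{-\gamma}$ with $0\le\gamma<1$, and let $\eta>0$. There is $c_\eta>0$ such that the following holds for $\ell=\lfloor N^{c_\eta(1-\gamma)}\rfloor$, with probability tending to one. For every choice of the $v_j$, all but a vanishing fraction of the eigenstates of $H_\beta$ have mean $\ell$-block entropy at least $(1-\eta)\ell\log2$.*

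For weaker perturbations the entanglement reaches macroscopic scales, and the perturbation need not be local.

**Theorem 2.** *Let $H=H_{\rm XX}+B\sum_{j=1}^N\nu_j+H'+V$. Here $H'$ acts only on additional spins, if any, and $V$ is any Hermitian operator with $\|V\|\le N^{-12}$. Let $N$ be large and $R_0\le R\le\sqrt N$, where $R_0$ is an absolute constant. Divide the $N$ sites into at most $2R$ intervals of length at most $N/R$. For all but a fraction $e^{-cN}$ of the eigenstates, the entropies of these intervals satisfy*

$$\sum_iS_i\ge cN\Big(\frac{\log R}{\log N}\Big)^4 .$$

*If there are $O(\log N)$ additional spins, placed on the left, then all but a fraction $e^{-cN}$ of the eigenstates have left–right entropy at least $cN/\log^4N$, averaged over the position of the cut.*

In particular, blocks of length $N^{1-\epsilon}$ obey a volume law on average, for every fixed $0<\epsilon\le1/2$.

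To add localized states, put $y=N^{14}$ and $M=\lfloor10\log_2N\rfloor$. On the sites $-M,\dots,N$ consider

$$H(W)=yH_{\rm XX}+4y\sum_{j=1}^N\nu_j+W\nu_0+N^4\sum_{j=1}^M2^{j-1}\nu_{-j}+V .$$

Let $|s\rangle$, $0\le s<2^M$, be the product state with $\nu_0=1$, empty sites $1,\dots,N$, and the binary digits of $s$ on the negative sites.

**Theorem 3.** *Let $N$ be large, and let $V$ be any sum of nearest-neighbor terms, independent of $W$, with $\|V\|\le N^2$.*

*(a) For $W\in[yN,3yN]$ outside a $V$-dependent set of measure at most $2^{-N}$, every $|s\rangle$ is within $CN^{-2}$ of an eigenstate. That eigenstate has energy $W+sN^4+O(N^2)$ and entropy $O(1/N)$ across every cut.*

*(b) For every $W$, all but a fraction $e^{-cN}$ of the eigenstates have cut-averaged entropy at least $cN/\log^4N$.*

*(c) If $|W-2yN|\le y\sqrt N$, then $[W+y/10,\,W+y/4]$ contains at least a fraction $c/\sqrt N$ of all eigenvalues.*

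The localized levels run through the whole interval in (c). That interval therefore holds polynomially many near-product eigenstates among exponentially many extended ones. The perturbation may include uncorrelated fields and interactions of order one, and may break every symmetry.

All the entanglement bounds come from one statement about $n$ fermionic modes. To each $e\in E=\mathbb R^{2n}$ attach a Majorana operator $\hat e$, linear in $e$, with $\hat e^2=|e|^2$. A state is *even* if it commutes with the parity. A *partition* is a family of mutually orthogonal projections $P_i$ of even rank with sum one. Its pinching map and total correlation are

$$\Pi K=\sum_iP_iKP_i,\qquad \mathcal C=\sum_iS(\rho_{P_i})-S(\rho),$$

where $\rho_P$ is the restriction of $\rho$ to the modes in the range of $P$. We write $\|\cdot\|_2$ for the Frobenius norm.

Take $T$ partitions and a linear map $Q$ on real $2n\times2n$ matrices, with $\|QK\|_2^2=\sum_\alpha\langle C_\alpha,K\rangle^2$. In an orthonormal basis $(e_a)$ put

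$$\hat C=\sum_{a\ne b}C_{ab}\hat e_a\hat e_b,\qquad \mathcal B_Q=\sum_\alpha\hat C_\alpha^\dagger\hat C_\alpha,\qquad \|Q\|_{\rm HS}^2=\sum_\alpha\|C_\alpha\|_2^2 .$$

The normalized trace of $\mathcal B_Q$ is at most $2\|Q\|_{\rm HS}^2$. We assume that, for some $A\ge1$ and all $K$,

$$\|K\|_2^2\le A\Big[\frac1T\sum_t\|K-\Pi_tK\|_2^2+\|QK\|_2^2\Big],\tag{1}$$

$$\|QK\|_2^2\le\sum_\mu(e_\mu\cdot Kf_\mu)^2,\tag{2}$$

where the fixed vectors $e_\mu,f_\mu$ satisfy $|f_\mu|\le1$ and $\sum_\mu e_\mu e_\mu^T\le A$. Thus $Q$ collects the slow one-body observables, those compatible with all the partitions.

**Theorem 4 (uncertainty relation).** *For every $A\ge1$ and $\eta>0$ there is $\delta>0$, independent of $n$ and $T$, with the following property. If (1) and (2) hold and an even state $\rho$ satisfies*

$$\|Q\|_{\rm HS}^2\le\delta n,\qquad {\rm Tr}\,\rho\mathcal B_Q\le\delta n,\qquad \frac1T\sum_t\mathcal C_t\le\frac{\delta n}{T^4},$$

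*then $S(\rho)\ge(1-\eta)n\log2$.*

To prove it, we observe the state through noise and gradually remove the noise. The Fisher information grows at a rate $\|k\|_2^2$, where $k$ is a conditional covariance. Small total correlations make $k$ almost block diagonal in each partition, so by (1) only its slow part remains. By (2), that part is controlled by the Fisher information itself. Gronwall's inequality then shows that almost no information ever appears.

The classical ancestors of this argument are the Darmois–Skitovich theorem, the Hessian formula for Gaussian channels [12], and the use of weak random side information [13]. We also use the variational form of monotone metrics [14] and fermionic Fisher information [15]. Gaussification [16] is a related effect, but it assumes clustering, which is unavailable for an unknown eigenstate. The proof of Theorem 3(a) adapts the tunneling and detuning strategy of Ref. [7]. The freezing of a strong impurity is discussed in Ref. [17].

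In summary, no sufficiently weak perturbation can confine typical eigenstates of the XX chain to short scales, and such states can coexist robustly with near-product eigenstates. We have not optimized the exponents. Theorem 1 does not exclude localization on longer scales, and coexistence is proved for $H(W)$ rather than for $H_\beta$. It remains open whether the logarithms in Theorem 2 can be removed, and whether coexistence is possible with size-independent couplings.

## References

[1] N. F. Mott, Adv. Phys. **16**, 49 (1967).
[2] A. K. Das, A. Ghosh and I. M. Khaymovich, arXiv:2305.02351.
[3] I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).
[4] W. De Roeck, F. Huveneers, M. Müller and M. Schiulaz, arXiv:1506.01505.
[5] K. Agarwal et al., arXiv:1611.00770.
[6] C.-J. Lin, A. Chandran and O. I. Motrunich, arXiv:1910.07669.
[7] C. Yin, R. Nandkishore and A. Lucas, arXiv:2405.12279.
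[8] Y.-T. Tu, Z.-J. Li and S. Das Sarma, arXiv:2608.00157.
[9] L. Vidmar, L. Hackl, E. Bianchi and M. Rigol, Phys. Rev. Lett. **119**, 020601 (2017).
[10] J. P. Keating, N. Linden and H. J. Wells, arXiv:1403.1121.
[11] M. C. Bañuls, D. A. Huse and J. I. Cirac, arXiv:1912.07639.
[12] M. Payaró and D. P. Palomar, IEEE Trans. Inf. Theory **55**, 3613 (2009).
[13] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).
[14] A. Lesniewski and M. B. Ruskai, J. Math. Phys. **40**, 5702 (1999).
[15] E. A. Carlen and J. Maas, Commun. Math. Phys. **331**, 887 (2014).
[16] M. Gluza et al., Phys. Rev. Lett. **117**, 190602 (2016).
[17] D. Sels and A. Polkovnikov, Phys. Rev. X **13**, 011041 (2023).
[18] K. M. R. Audenaert, J. Phys. A **40**, 8127 (2007).
[19] L. J. Landau, J. London Math. Soc. **61**, 197 (2000).
[20] E. H. Lieb and D. W. Robinson, Commun. Math. Phys. **28**, 251 (1972).
[21] V. Jarník, Math. Z. **24**, 500 (1926).
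[22] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

## Appendix A: Fisher information of noisy states

For a Euclidean space $U$, let ${\rm Cl}(U)$ be the algebra of its Majorana operators. Let $\tau$ be the normalized trace, the coefficient of the identity. Write $\chi(v_1,\dots,v_r)$ for the $\rho$-expectation of the antisymmetrized product of $\hat v_1,\dots,\hat v_r$.

A contraction $\Gamma:U\to E$ defines an even state on ${\rm Cl}(U)$ by

$$\omega(\hat u_1\cdots\hat u_r)=\chi(\Gamma u_1,\dots,\Gamma u_r)\qquad(u_i\text{ orthonormal}).$$

It is a state because it is the restriction of $\rho\otimes\tau$ along the isometry $u\mapsto(\Gamma u,(1-\Gamma^T\Gamma)^{1/2}u)$. Let $\varrho$ be its density with respect to $\tau$. Rotating $U$ or enlarging $\ker\Gamma$ does not change

$$g(X)=\tau(\varrho\log\varrho),\qquad X=\Gamma\Gamma^T .$$

The function $g$ is continuous on $0\le X\le1$. For a projection of even rank, $g(P)=\frac12{\rm Tr}P\,\log2-S(\rho_P)$. Hence $\mathcal C=g(1)-\sum_ig(P_i)$.

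In a singular basis, passing from $\rho$ to $\omega$ multiplies each generator by its singular value $s$. One way to do this is to erase the generator with probability $1-s$. Thus $\varrho>0$ for $X<1$, and $g$ is smooth on $0<X<1$. Another way is to flip its sign with probability $(1-s)/2$. With $h_2$ the binary entropy, this gives, for scalar $p$,

$$g(1)\le g(p)+2n\,h_2\big((1-\sqrt p)/2\big).\tag{A1}$$

Matrices with entries in a Hilbert space obey (1) and (2) as well, by expansion in a real orthonormal basis.

**Lemma A.** *The gradient $G=\nabla g$ extends to a continuous, nonnegative, increasing matrix function on $0\le X<1$. For $0<X<1$ there is a matrix $k$ with entries in a Hilbert space such that, for all projections $P,P'$,*

$$\partial_s\,{\rm Tr}\,PG(X+sP')\big|_{s=0}=\|PkP'\|_2^2 .\tag{A2}$$

*With $\kappa_X=1-\|X\|$,*

$$G\le\kappa_X^{-1},\qquad G\le C\|X\|^{1/2}\quad\text{if }\|X\|\le\tfrac12 .\tag{A3}$$

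*Under the hypotheses of Theorem 4,*

$$\|Qk\|_2^2\le4\delta n\,\kappa_X^{-2}+2A\,\kappa_X^{-1}\,{\rm Tr}\,G .\tag{A4}$$

*Proof.* Define linear functionals on ${\rm Cl}(U)$ by

$$L_e(\hat u_1\cdots\hat u_r)=\chi(e,\Gamma u_1,\dots,\Gamma u_r),\qquad L_{ef}(\hat u_1\cdots\hat u_r)=\chi(e,f,\Gamma u_1,\dots,\Gamma u_r).$$

For $\lambda>0$ put

$$q_\lambda(Z)=\omega(Z^\dagger Z)+\lambda\,\omega(ZZ^\dagger),\qquad J_\lambda(e|X)=\max_Z\,[2{\rm Re}\,L_e(Z)-q_\lambda(Z)].$$

This maximum also depends on $\Gamma$ only through $X$. The maximizer $Y_e$ is odd and real-linear in $e$, and $q_\lambda(Y_e)=J_\lambda(e|X)$.

*First derivative.* Adjoin a generator $\hat u$ with $\Gamma u=\sqrt s\,e$, which replaces $X$ by $X+see^T$. The density becomes $\varrho+\sqrt s\,d$, where $\tau(dZ)=0$ and $\tau(d\hat uZ)=L_e(Z)$ for $Z\in{\rm Cl}(U)$. The change of $g$ has no term of order $\sqrt s$. In an eigenbasis of $\varrho$, the term of order $s$ weights $|d_{ab}|^2$ by

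$$\frac{\log\varrho_a-\log\varrho_b}{2(\varrho_a-\varrho_b)}=\int_0^\infty\frac{d\mu(\lambda)}{\varrho_a+\lambda\varrho_b},\qquad d\mu=\frac{d\lambda}{2(1+\lambda)} .$$

The quadratic form with weights $(\varrho_a+\lambda\varrho_b)^{-1}$ is dual to $q_\lambda$. Therefore

$$e\cdot G(X)e=\int J_\lambda(e|X)\,d\mu .$$

This formula gives the continuous extension.

*Second derivative.* Now take $\Gamma u=\sqrt s\,f$ and write $Z=Z_0+\hat uZ_1$, with $Z_0$ odd and $Z_1$ even. The expression to be maximized becomes

$$2{\rm Re}\,L_e(Z_0)-q_\lambda(Z_0)-q_\lambda(Z_1)+2\sqrt s\,{\rm Re}\big[L_{ef}(Z_1)+L_f(Z_0^\dagger Z_1)-\lambda L_f(Z_1Z_0^\dagger)\big].$$

Maximize over $Z_1$ first, after which the optimal $Z_0$ is $Y_e+O(s)$. The derivative of $J_\lambda$ at $s=0$ is thus the squared $q_\lambda$-dual norm of $k=k^0+k^1$, where

$$k^0(e,f)=L_{ef},\qquad k^1(e,f)(Z_1)=L_f(Y_e^\dagger Z_1)-\lambda L_f(Z_1Y_e^\dagger).$$

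These functionals are bilinear in $(e,f)$. We regard them as elements of the direct integral of the dual spaces over $d\mu$. Differentiation under the integral is allowed because $\varrho>0$ makes the derivatives $O((1+\lambda)^{-1})$. Summing over bases of $P$ and $P'$ proves (A2), and monotonicity follows.

*Bounds on $G$.* Let $|e|=1$ and take $\Gamma u=\sqrt{\kappa_X}\,e$, so that $L_e(Z)=\kappa_X^{-1/2}\omega(\hat uZ)$. For odd $Z$, Cauchy–Schwarz bounds $|\omega(\hat uZ)|^2$ by both $\omega(Z^\dagger Z)$ and $\omega(ZZ^\dagger)$. Hence $J_\lambda\le[(1+\lambda)\kappa_X]^{-1}$, which gives the first bound in (A3).

For the second, map each of $m=\lfloor1/(2\|X\|)\rfloor$ orthogonal copies of $U$ into $E$ by $\Gamma$. This replaces $X$ by $mX$. The copies of $Y_e$ and of its adjoint anticommute between different summands, so their sum shows that $mJ_1(e|X)\le J_1(e|mX)\le1$. Consequently

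$$J_\lambda\le\min\Big\{\frac{4\|X\|}{\min(1,\lambda)},\ \frac2{1+\lambda}\Big\}.$$

Integrating the geometric mean of these two bounds completes (A3).

*Bounds on $k$.* Represent $L_f$ by an adjoined generator in the same way. Cauchy–Schwarz gives

$$|L_f(Y_e^\dagger Z_1)|^2\le\kappa_X^{-1}|f|^2\,\omega(Y_e^\dagger Y_e)\,\omega(Z_1^\dagger Z_1),$$

$$|L_f(Z_1Y_e^\dagger)|^2\le\kappa_X^{-1}|f|^2\,\omega(Y_eY_e^\dagger)\,\omega(Z_1Z_1^\dagger).$$

Hence $\|k^1(e,f)\|^2\le\kappa_X^{-1}|f|^2\,e\cdot Ge$. By (2), $\|Qk^1\|_2^2\le A\kappa_X^{-1}{\rm Tr}\,G$.

Finally, adjoin a whole copy of $E$ on which $\Gamma=\sqrt{\kappa_X}$, and let $\hat C'$ be the copy of $\hat C$. Then $\sum C_{ab}L_{e_ae_b}(Z)=\kappa_X^{-1}\omega(\hat C'Z)$. The operator $\hat C'$ is anti-Hermitian and commutes with $Z$, so

$$(1+\lambda)|\omega(\hat C'Z)|^2\le\omega(\hat C'^\dagger\hat C')\,q_\lambda(Z).$$

The product $\hat C^\dagger\hat C$ has only a scalar and a quartic part. Thus $\omega(\hat C'^\dagger\hat C')\le2\|C\|_2^2+\kappa_X^2{\rm Tr}\,\rho\hat C^\dagger\hat C$. Summing over the $C_\alpha$ gives $\|Qk^0\|_2^2\le2\delta n\kappa_X^{-2}$, and (A4) follows. ∎

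## Appendix B: The uncertainty relation

Fix small $\kappa$ and $0<\zeta\le\kappa/8$. Here $C_\kappa$ denotes constants depending only on $\kappa$. Let the $\xi_{t,i}$ be independent and uniform on $[0,1]$, and put

$$X=p+\Xi,\qquad \Xi=\sigma\sum_{t,i}\xi_{t,i}P_{t,i},\qquad \sigma=\zeta^2/T^2 .$$

Then $0\le\Xi\le\kappa/8$ and $\|\Xi\|^2\le\sigma\zeta^2$.

**Lemma B.** *For each $t$,*

$$\int_{2\kappa}^{1-2\kappa}\mathbb E\,\|k-\Pi_tk\|_2^2\,dp\le C_\kappa\big(\zeta n+T^4\zeta^{-7}\mathcal C_t\big).$$

*Proof.* Drop the index $t$. All integrals in this proof are over $\kappa\le p\le1-\kappa$. With $b=8\sigma\zeta^2/\kappa$,

$$\pm(P_i\Xi P_i^\perp+P_i^\perp\Xi P_i)\le bP_i+\tfrac\kappa8P_i^\perp .$$

Putting $X_i^\pm=P_iXP_i\pm bP_i$, we obtain

$$0\le X_i^-\le X\le X_i^++(1-\kappa/2)P_i^\perp .\tag{B1}$$

Let $u_i={\rm Tr}\,P_iG(X)$ and $u_i^\pm={\rm Tr}\,P_iG(X_i^\pm)$. By monotonicity, $w_i=u_i-u_i^-\ge0$. We claim that, for every $\xi$,

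$$\int\sum_iw_i\,dp\le C_\kappa\,\epsilon n+\mathcal C/\epsilon,\qquad\epsilon=\sigma\zeta^2 .\tag{B2}$$

Keep each block independently with probability $1-\epsilon$, and let $F$ project onto the kept blocks. By (A3), $|g(X)-g(FXF)|\le C_\kappa{\rm Tr}(1-F)$. Using this at both endpoints of the integral gives

$$\int\sum_iu_i\,dp\le\mathbb E_F\int\sum_{i\text{ kept}}{\rm Tr}\,P_iG(FXF)\,dp+C_\kappa\epsilon n .$$

Since $G$ increases, $I(Y,Y')=g(Y+Y')-g(Y)-g(Y')$ is nonnegative and increasing in both arguments. For a kept block, (B1) gives $FXF\le X_i^++(1-\kappa/2)(F-P_i)$. Therefore

$$\int{\rm Tr}\,P_iG(FXF)\,dp\le\int u_i^+\,dp+I(P_i,F-P_i).$$

Let $f(r)$ be the mean of $g(F)-\sum_{i\text{ kept}}g(P_i)$ when blocks are kept with probability $r$. Then $f(0)=0$ and $f(1)=\mathcal C$. Its derivative $\sum_i\mathbb E\,I(P_i,FP_i^\perp)$ is nonnegative and increasing, so $f'(1-\epsilon)\le\mathcal C/\epsilon$. Finally, $u_i^+(p)=u_i^-(p+2b)$, so $\int(u_i^+-u_i^-)\,dp\le C_\kappa b\,{\rm Tr}P_i$. Together these estimates prove (B2).

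By (A2),

$$\|P_ikP_i^\perp\|_2^2=(\partial_p-\sigma^{-1}\partial_{\xi_i})u_i\le\partial_pu_i .$$

The function $u_i^-$ depends on $(p,\xi_i)$ only through $p+\sigma\xi_i$. The operator $\partial_p-\sigma^{-1}\partial_{\xi_i}$ therefore annihilates it in the weak sense.

Take piecewise linear cutoffs $\phi(p)$ and $\theta(\xi_i)$ that vanish at the ends of their ranges and equal one on $[2\kappa,1-2\kappa]$ and $[\zeta,1-\zeta]$, respectively. Integration by parts gives

$$\int\mathbb E\,\phi\theta\,\|P_ikP_i^\perp\|_2^2\,dp\le\Big(\frac1\kappa+\frac1{\sigma\zeta}\Big)\int\mathbb E\,w_i\,dp .$$

The corresponding integral with $1-\theta$ is at most $\int\mathbb E(1-\theta)\partial_pu_i\,dp\le C_\kappa\zeta\,{\rm Tr}P_i$. Sum over $i$ and use (B2). ∎

*Proof of Theorem 4.* Choose $p_1<1$ so that the last term of (A1) is at most $\frac12\eta n\log2$. Take $\kappa$ with $2\kappa<p_1<1-2\kappa$, and let $\Phi(p)=\mathbb E\,{\rm Tr}\,G(p+\Xi)$.

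By Lemma A, $\Phi'=\mathbb E\|k\|_2^2$ and $\Phi(2\kappa)\le C\sqrt\kappa\,n$. For $2\kappa\le p\le p_1$ we have $\kappa_X\ge(1-p_1)/2$. Then (1), (A4) and Lemma B give

$$\Phi(p)\le\big[C\sqrt\kappa+AC_\kappa(\zeta+\delta\zeta^{-7})\big]n+\frac{4A^2}{1-p_1}\int_{2\kappa}^p\Phi .$$

The Gronwall factor $\exp[4A^2/(1-p_1)]$ does not depend on $\kappa$. Choosing $\kappa$, then $\zeta$, then $\delta$ small enough makes $\Phi(p_1)\le\frac12\eta n\log2$. Monotonicity gives $g(p_1)\le\Phi(p_1)$. By (A1),

$$n\log2-S(\rho)=g(1)\le\eta n\log2 .\qquad∎$$

## Appendix C: Blocks of intermediate length

To apply Theorem 4 to a stretch of spins, we *symmetrize* its reduced state by averaging it with its conjugate under $\prod\sigma_j^z$. This raises the entropy of any interval by an amount between $0$ and $\log2$. It commutes with restriction and with XX evolution, and it preserves the expectation of $\mathcal B_Q$. For the resulting even state, the spin entropy of an interval equals its Jordan–Wigner fermionic entropy.

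The XX evolution acts on $E=\mathbb C^n$ by $U_t=e^{-iht}$, where $h$ is the adjacency matrix of the path. The block entropies at time $t$ are thus those of the partition $U_t^\dagger P_iU_t$. A uniform field only adds on-site rotations.

We also use entropy continuity [18]: two states of $m$ spins at trace distance $\theta\le1/2$ have entropies within $\theta m\log2+h_2(\theta)$.

**Lemma C.** *Let $m$ be large, $n=m^7$, $t=m^6$ and $U=U_{t/2}$. Let the $P_i$ project onto consecutive blocks of $m$ sites. For the two partitions $(P_i)$ and $(U^\dagger P_jU)$ there is a map $Q$ satisfying (1) and (2) with $A=24$, and $\|Q\|_{\rm HS}^2\le Cn/m^2$.*

*Proof.* We first show that the blocks $U_{ji}=P_jUP_i$ have almost bounded rank. On $\mathbb Z$ the propagator is $(-i)^{x-x'}\mathsf J_{x-x'}(t)$, where $\mathsf J_\mu$ is the Bessel function. By the method of images, $U(x,x')$ consists of three such terms, of orders $x-x'$, $x+x'$ and $x+x'-2(n+1)$, and further terms with $|\mu|>n$.

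A contour shift gives $|\mathsf J_\mu(t)|\le\exp[t\sinh(1/m)-|\mu|/m]$. All orders $|\mu|\ge t+m^4/2$ therefore contribute $O(e^{-cm^3})$ in total.

Within a block $U_{ji}$, each of the three terms has orders $\mu_0+s$ with $|s|<m$. We may assume $|\mu_0|\le t+m^4$. The Bessel recurrence reads

$$\mathsf J_{\mu_0+s+1}+\mathsf J_{\mu_0+s-1}-\frac{2\mu_0}t\mathsf J_{\mu_0+s}=\frac{2s}t\mathsf J_{\mu_0+s}.$$

Since $|\mu_0|/t\le1+m^{-2}$, the fundamental solution of the left side, a Chebyshev polynomial, is $O(m)$ over $2m$ steps. Hence $\mathsf J_{\mu_0+s}$ differs from a homogeneous solution by at most $Cm^{5/2}t^{-1}(\sum_s\mathsf J_{\mu_0+s}^2)^{1/2}$. A homogeneous solution yields a matrix of rank at most two.

Let $E_{ji}$ project onto the six leading right singular vectors of $U_{ji}$, and put $\tilde U_{ji}=U_{ji}E_{ji}$. Because $\sum_\mu\mathsf J_\mu^2=1$,

$$\sum_j\|U_{ji}-\tilde U_{ji}\|_2^2\le Cm^{-5}.\tag{C1}$$

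View these matrices as real, write $K_i=P_iKP_i$, and define $QK=(\sum_i\tilde U_{ji}K_i\tilde U_{ji}^T)_j$. Since $\sum_iU_{ji}U_{ji}^T=P_j$, any matrices $Y_i$ satisfy

$$\Big\|\sum_iY_iU_{ji}^T\Big\|_2^2\le\sum_i\|Y_i\|_2^2 ,\tag{C2}$$

and the same holds with $\tilde U$. By (C1) and (C2), $\|\Pi_1\Pi_0K\|_2\le\|QK\|_2+\frac12\|K\|_2$. Condition (1) now follows from

$$K=(K-\Pi_1K)+\Pi_1(K-\Pi_0K)+\Pi_1\Pi_0K .$$

By (C2) again, $\|QK\|_2^2\le\sum_{ij}\|\tilde U_{ji}KE_{ji}\|_2^2$. This has the form (2), with $e$ running over the rows of $\tilde U_{ji}$ and $f$ over a real orthonormal basis of the range of $E_{ji}$. Indeed $\sum ee^T\le12\sum_{ij}U_{ji}^TU_{ji}=12$.

Finally, the uniform bound $|\mathsf J_\mu(t)|\le t^{-1/3}$ [19] gives

$$\|Q\|_{\rm HS}^2=\sum_{ij}\|\tilde U_{ji}\|_2^4\le Cnm^2t^{-2/3}=Cn/m^2 .\qquad∎$$

*Proof of Theorem 1.* Set $y=1$. Take $\delta$ from Theorem 4 with $A=24$ and accuracy $\eta/4$. Put $r_*=\lceil8/(\delta\eta)\rceil$ and $D=7^{r_*}$. Tile $\Lambda$ by nested blocks of lengths $\ell^{7^r}$, $0\le r\le r_*$.

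Consider one stretch of $n=m^7$ sites at level $r+1$, with its blocks of length $m$ at level $r$. Let $H_0$ be its XX Hamiltonian with field $B$. Let $O$ have norm one and act on a block at distance at least $Ct$ from both ends.

For the $H_0$-evolution $O(s)$, the Lieb–Robinson bound [20] limits the commutators with the two boundary hoppings to $Cme^{C|s|-{\rm dist}}$. Duhamel's formula then gives

$$\|e^{iHt/2}Oe^{-iHt/2}-O(t/2)\|\le Ctn\ell^{-2D}+Ctme^{-t}\le C/\ell .$$

In an eigenstate of $H$, evolution by $H_0$ therefore changes the entropy of that block by at most $Cm/\ell$. The blocks near the ends contain $O(n/m)$ sites in total. For the symmetrized state of the stretch we conclude that

$$\mathcal C_1\le\mathcal C_0+Cn/\ell .\tag{C3}$$

Average $\langle\mathcal B_Q\rangle/n$ over the stretches of each level, and sum over the levels. By Lemma C, the mean of this sum over the eigenbasis is at most $C/\ell^2$. For large $\ell_0$, it is at most $\delta\eta/4$ outside a fraction $1/\ell$ of the eigenstates. Fix an eigenstate for which this holds.

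Let $s_r$ be its mean symmetrized entropy per site at level $r$. By subadditivity, $\log2\ge s_0\ge s_1\ge\dots\ge0$. Hence $s_r-s_{r+1}\le1/r_*$ for some $r<r_*$, and this difference is the mean of $\mathcal C_0/n$ over the stretches at level $r+1$.

All but a fraction $\eta/2$ of these stretches have $\mathcal C_0\le\delta n/2$ and $\langle\mathcal B_Q\rangle\le\delta n$. By (C3) and Lemma C, Theorem 4 applies to them. Thus $s_0\ge s_{r+1}\ge(1-3\eta/4)\log2$. Undoing the symmetrization costs at most $(\log2)/\ell$ per site. ∎

*Proof of the Corollary.* Take $D$ for accuracy $\eta/4$, and let $c_\eta=1/(8D)$. By Gaussian and gamma tail bounds, with probability tending to one,

$$|x_j|+|y_j-\sqrt{j\beta/2}|\le C\sqrt{\log N}\qquad\text{for all }j\ge\eta N/4 .$$

On a stretch of length $\ell^D$ in this region, the relative deviation from a uniform XX chain is at most

$$C_\eta\big(N^{-(1-\gamma)/2}\sqrt{\log N}+\ell^D/N\big)=o(\ell^{-2D}).$$

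Theorem 1 applies to each interior stretch of a tiling. By Markov's inequality, all but a fraction $4/(\eta\ell)$ of the eigenstates satisfy its conclusion on at least a fraction $1-\eta/4$ of these stretches. ∎

## Appendix D: Macroscopic blocks

We prove Theorem 2. Put $\vartheta=\pi/(N+1)$. The eigenvectors of $h$ are $\varphi_a(j)=\sqrt{2/(N+1)}\,\sin(aj\vartheta)$, with energies $\varepsilon_a=2\cos a\vartheta$ spaced by at least $cN^{-2}$. Summing geometric series over an interval gives

$$|\langle\varphi_a,P_i\varphi_{a'}\rangle|\le w(a-a'),\qquad w(s)=2\min(R^{-1},|s|^{-1}).$$

Choose $t$ uniformly in $[0,N^{11}]$, and let $\Pi_t$ be the pinching for the partition $U_t^\dagger P_iU_t$.

*Resonances.* Consider first complex-linear matrices, in the basis $\varphi_a\varphi_b^\dagger$. The entry of $\Pi_t$ between $(a,b)$ and $(a',b')$ has modulus at most $\min\{1,\,2R\,w(a-a')w(b-b')\}$. It oscillates with frequency $\varepsilon_a-\varepsilon_b-\varepsilon_{a'}+\varepsilon_{b'}$. Call it resonant if this frequency has modulus at most $N^{-8}$.

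Nonresonant entries contribute at most $2/N$ to each absolute row sum of $\mathbb E\Pi_t$. Diagonal pairs are never resonant with off-diagonal pairs.

Fix $a\ne b$ and put $\omega=\cos a\vartheta-\cos b\vartheta$. The resonant points $(a',b')$ form a sequence increasing in both coordinates. They satisfy $|b'\vartheta-f(a'\vartheta)|\le CN^{-7}$, where

$$f(x)=\arccos(\cos x-\omega),\qquad f''(x)=\frac{\omega\,(1+\cos x\cos f)}{\sin^3f}.$$

Between these points, $f''$ has constant sign and $|f''|\ge cN^{-4}$. Slopes of successive chords of the graph therefore differ by at least $cN^{-5}$. Replacing the graph by the lattice points changes each slope by at most $CN^{-6}$.

It follows that successive difference vectors of the resonant points are all distinct. Any $r$ distinct integer vectors have total length at least $cr^{3/2}$, apart from one possible zero vector. As in Jarník's argument [21], a square of side $L\ge1$ thus contains at most $CL^{2/3}$ resonant points.

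The points within distance $R$ of $(a,b)$ contribute at most $CR^{-1/3}$ to the row sum. Those at distance between $L$ and $2L$, with $L\ge R$, contribute at most $CL^{-1/3}$. By dyadic summation and Schur's test, the compression of $\mathbb E\Pi_t$ to off-diagonal matrices has norm at most $CR^{-1/3}$.

*Slow observables.* The compression to diagonal matrices is the nonnegative matrix $\sum_i\langle\varphi_a,P_i\varphi_{a'}\rangle^2$, whose trace is at most $2N/R$. Its spectral projection $Q_0$ above $R^{-1/3}$ has rank at most $2NR^{-2/3}$.

The antilinear involution $(\Theta v)(j)=(-1)^j\overline{v(j)}$ commutes with $U_t$ and with every $P_i$. Each real-linear map decomposes orthogonally as $K'+K''\Theta$ with $K',K''$ complex-linear, and $\Pi_t$ acts separately on the two. Let $Q$ take the diagonals of $K'$ and $K''$ and apply $Q_0$ to them. Then $Q$ is an orthogonal projection, and

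$$\|Q\|_{\rm HS}^2\le8NR^{-2/3},\qquad\|(1-Q)\,\mathbb E\Pi_t\,(1-Q)\|\le CR^{-1/3}.$$

Since $\Theta\varphi_a=-\varphi_{N+1-a}$, matrices in the range of $Q$ preserve each *cell* ${\rm span}_{\mathbb C}\{\varphi_a,\varphi_{N+1-a}\}$. Cells have real dimension at most four, so (2) holds with $A=4$.

*Sampling times.* We use the matrix Chernoff bound [22]. For independent $d\times d$ matrices $0\le X_t\le1$ with $\|\sum\mathbb EX_t\|\le\mu\le s$, it states that

$$\mathbb P\Big(\big\|\textstyle\sum X_t\big\|\ge s\Big)\le d\,(e\mu/s)^s .$$

Take $d=4N^2$ and $s=T/2$. For large $R_0$ we find $T\le C\log N/\log R$ times whose mean pinching $\bar\Pi$ satisfies $(1-Q)\bar\Pi(1-Q)\le\frac12$. Consequently

$$\tfrac12\|(1-Q)K\|_2^2\le2\langle K,(1-\bar\Pi)K\rangle+2\|QK\|_2^2 ,$$

which gives (1) with $A=5$. Take $\delta<1/4$ from Theorem 4 with $A=5$ and $\eta=1/2$. Enlarge $R_0$ so that $\|Q\|_{\rm HS}^2\le\delta N$.

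*Typical occupations.* The matrices $C=\varphi_a\varphi_a^\dagger\{1,i,\Theta,i\Theta\}/\sqrt2$ are orthonormal. Each gives a Hermitian traceless operator $z_a=i\hat C$ of norm at most four, supported in one cell.

Split each of the four types according to whether $a\le(N+1)/2$. Within each of the eight resulting families, the $z_a$ lie in different cells. They commute and are independent under the trace. Moreover $\mathcal B_Q\le2\sum_{\rm families}|Q_0z|^2$.

For a standard Gaussian vector $\mathsf g$, Hoeffding's lemma gives

$$\tau\big(e^{|Q_0z|^2/64}\big)=\mathbb E_{\mathsf g}\,\tau\big(e^{\mathsf g\cdot Q_0z/\sqrt{32}}\big)\le\mathbb E_{\mathsf g}\,e^{|Q_0\mathsf g|^2/4}=2^{{\rm rank}\,Q_0/2}.$$

For large $R_0$, the spectral projection onto $|Q_0z|^2>\delta N/32$ therefore has exponentially small normalized trace. Also $|Q_0z|^2\le16N$. By Markov's inequality, $\langle\mathcal B_Q\rangle\le\delta N$ for all but a fraction $e^{-cN}$ of any orthonormal basis.

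*Conclusion.* Let $\psi$ be such an eigenstate, and let $\rho$ be its symmetrized state on the $N$ sites. For $t\le N^{11}$, evolution by $H-V$ moves $\psi$ by at most $t\|V\|\le1/N$, up to a phase. Entropy continuity and subadditivity give

$$\max\{\mathcal C_t,\,S(\rho)\}\le\sum_iS_i+CR .$$

If the right side were at most $\delta N/T^4$, Theorem 4 would give $S(\rho)\ge\frac12N\log2>\delta N$, a contradiction. Since $R\le\sqrt N$, the first assertion follows.

For the second, take $R=R_0$ and use all translates of the grid with spacing $\lfloor N/R_0\rfloor$. The union of their exceptional sets is still exponentially small. In a pure state, the entropy of an interval is at most the sum of the entropies of its two cuts. The cut at the left end has entropy $O(\log N)$. Averaging over the translates proves the claim. ∎

## Appendix E: Localized states

We prove Theorem 3. Part (b) is Theorem 2 applied to $H(W)/y$. For the other parts, write $H_0=H(W)-V$ and $\mathcal N=\sum_{j\ge1}\nu_j$. The one-particle energies $4y+2y\cos a\vartheta$ lie in $(2y,6y)$.

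*A quasimode.* Fix $s$, and let $P$ project onto $\mathcal N\le N/8$. On the range of $P$, states with $\nu_0=0$ have $H_0$-energy at most $3yN/4+y<W-y$. States with $\nu_0=1$ and $\mathcal N\ge1$ have energy at least $W+2y$. Hence $W+sN^4$ is a simple eigenvalue there, isolated by $N^4$.

The compression $H_P$ of $H$ to this range therefore has an eigenvalue $\lambda(W)$ within $N^2$ of it. The eigenvector $\varphi$ is within $CN^{-2}$ of $|s\rangle$. The eigenvalue is analytic in $W$, and $\lambda'=\langle\nu_0\rangle_\varphi\ge1-CN^{-4}$.

Let $a_r$ be the norm of the part of $\varphi$ with $\mathcal N\ge r$. Since $V$ changes $\mathcal N$ by at most two, the eigenvalue equation gives $a_r\le2N^{-2}a_{r-2}$ for $r\ge1$. Hence

$$\|(H-\lambda)\varphi\|=\|(1-P)V\varphi\|\le N^{-N/10}.\tag{E1}$$

*Detuning.* Put $\epsilon=2^{-5N}$ and $d=2^{N+M+1}$. By Rellich's theorem, choose eigenvalues $E_j(W)$ and orthonormal eigenvectors $\psi_j(W)$ of $H(W)$ analytically. Then $E_j'=\langle\nu_0\rangle_{\psi_j}$.

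Suppose $|E_j-\lambda|<\epsilon$. On the part of the sector $\nu_0=1$ orthogonal to $|s\rangle$ we have $|H_0-E_j|\ge N^4/2$. The component of $\psi_j$ there has norm at most $2N^{-2}$, so

$$E_j'\le|\langle s|\psi_j\rangle|^2+4N^{-4}.$$

If two eigenvalues lie within $\epsilon$ of $\lambda$, one of them has $|\langle s|\psi_j\rangle|^2\le1/2$, and hence $(E_j-\lambda)'\le-0.3$.

For all but finitely many $u$, the determinant of $H\otimes1-1\otimes H_P-u$ is a nonzero polynomial in $W$ of degree at most $d^2$. The equation $E_j-\lambda=u$ then has at most $d^2$ solutions. By the area formula, the set of $W$ with $|E_j-\lambda|<\epsilon$ and $(E_j-\lambda)'\le-0.3$ has measure at most $7\epsilon d^2$. The union over $j$ and $s$ has measure at most $7\epsilon d^32^M\le2^{-N}$.

Outside this union, at most one eigenvalue lies within $\epsilon$ of $\lambda$. By (E1), $\varphi$ is then within $CN^{-N/10}/\epsilon\le N^{-2}$ of a single eigenstate. Entropy continuity completes part (a).

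*The surrounding spectrum.* In the sector $\nu_0=0$, fix the spins on the negative sites. Up to a shift in $[0,y]$, the levels of $H_0$ are

$$2yN+y\sum_a\pm(2+\cos a\vartheta).$$

With uniform signs, the sum has characteristic function $\prod_a\cos[u(2+\cos a\vartheta)]$. On any fixed bounded interval of $u$, its modulus is at most $e^{-c'Nu^2}$, with $c'$ depending on the interval. On the scale $u\sim N^{-1/2}$ it converges to a nondegenerate Gaussian.

Fourier inversion therefore gives the local limit theorem: an interval of fixed length within $2\sqrt N$ of the origin has probability at least $c/\sqrt N$. Apply this to the energies in $[W+y/8,\,W+y/5]$. Adding $V$ moves each ordered eigenvalue by at most $N^2$, which proves part (c). ∎
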